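# One Key per Round: A Strict Hierarchy for Self-Improving kNN-Pretraining with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

kNN-Pretraining places sentences with nearby embeddings in a common training example. Levine et al. (2022) suggested repeating it with the improved embeddings, so as to extract more from the same corpus. We prove that every repetition can be indispensable. We construct a synthetic distribution over corpora of $n$ sentences that hides $r$ keys, where $r$ may be as large as a small power of $n$. On it, $t$ rounds of kNN-Pretraining recover the first $t$ keys, using one neighbor, one SGD epoch per round and $O(r\log n)$ weights. In contrast, a learner that designs its examples in $t$ rounds ends up almost independent of all later keys. This holds for every architecture and optimizer under three conditions: the memory, number of epochs, example size and augmentation factor are at most a small fixed power of $n$; examples come from prescribed sets of sentences or from nearest-neighbor retrieval; and every epoch is freshly shuffled. The main tool is an in-context bias theorem for entire training runs. It bounds the sensitivity of such a learner to a weak dependency in terms of the number of dependent sentence pairs that ever share an example.

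## 1 Introduction

Levine et al. (2022) identified the division of a corpus into training examples as a source of inductive bias. They compared two sentences placed in one input of a simplified Transformer with two sentences separated by one gradient step, and derived separation rank bounds that favor the first arrangement. This *in-context bias* led them to kNN-Pretraining, in which each sentence is concatenated with its nearest neighbors in an embedding space.

They also proposed a loop, which they left for future work. Training improves the embedding, the new embedding retrieves better neighbors, and the new neighbors improve training. Does this loop achieve anything that could not be obtained more simply? Regrouping adds no information to the corpus. A model that has learned which sentences are related might just connect them in its weights during later epochs. Failing that, it might be enough to enlarge the model, retrieve more neighbors, or generate synthetic text.

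We show that, in general, each of these substitutes is very expensive. We construct one corpus distribution with hidden keys $s_1,\dots,s_r$, on which a minimal version of the loop gains one key in each round. No learner gains them faster, as long as its examples are local and shuffled and its resources stay below a small power of the corpus size $n$. For fixed $r$, saving one round raises the required resources from $O(\log^2 n)$ to $n^{\Omega(1)}$. The lower bound is information-theoretic. It uses no gradient noise, no bound on the learning rate and no hardness assumption.

### 1.1 Example design and memory-bounded learning

Several training methods rely on a retriever that is fixed in advance, including RETRO (Borgeaud et al., 2022), In-Context Pretraining (Shi et al., 2024) and the graph-based packing of Bonab et al. (2026). Synthetic bootstrapped pretraining generates new documents from related ones (Yang et al., 2025). Other methods refresh their retrieval during training, including REALM (Guu et al., 2020) and CRISS (Tran et al., 2020). Our result concerns the number of such refreshes.

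The closest lower bounds are in the random-query model of Raz and Zhan (2020), where a small-memory algorithm sees independently sampled coordinates of a fixed input. Dinur (2024) and Garg, Sundaresan and Velusamy (2026) prove nearly tight tradeoffs in that model for parity, majority and XOR-functions. We borrow from this line of work the idea that a small memory cannot keep track of the sampling randomness. Its exponents are much better than ours, but its bounds do not transfer to our setting: parity is hard there, and takes one bit and one epoch here. Our learners also receive overlapping groups of coordinates, which they choose adaptively.

Shamir (2014) and Dagan and Shamir (2018) study the memory needed to locate a correlation within a sample, whereas our correlations run across examples. The underlying two-party problem is Gap-Hamming, or correlation estimation (Chakrabarti and Regev, 2012; Hadar et al., 2019).

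Our chain of keys follows the pointer-chasing pattern of round hierarchies in communication complexity (Nisan and Wigderson, 1993). The resource being counted is different. Our learner may make far more passes than the chain has links, and may change its update rule freely. Only the redesigns of its examples are counted. Streaming with a sorting primitive (Aggarwal et al., 2004) also rearranges data between passes, but it lets the algorithm rewrite the data.

### 1.2 From the in-context bias to a hierarchy

To separate rounds, we must show that knowing which sentences are related does not help until they are placed together. This calls for a form of the in-context bias that survives many epochs, many copies of each sentence, and designs that depend on the model. Our contributions are:

- An in-context bias theorem for weak dependencies, which covers the entire run of a bounded learner on shuffled, adaptively designed examples (theorem 1).
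- A strict hierarchy in the number of design rounds for such learners, valid for polynomially many rounds. Iterated kNN-Pretraining attains every level of it (theorem 2).

## 2 Theoretical analysis: the in-context bias of a full training run

### 2.1 The analyzed learners

A corpus has $n$ sentences. Each consists of a distinct address and a content from a finite set. A *design* is a list of sets of addresses, called *supports*, with overlaps and repetitions allowed. The example with index $u$ consists of $u$ and the sentences in the $u$th support.

A *learner* has a state of $P$ bits and runs for $E$ epochs. Its *trajectory* $\sigma=(\sigma_1,\dots,\sigma_E)$ lists its states at the ends of the epochs. Epoch $e$ proceeds as follows.

1. A design is chosen as a function of $\sigma_1,\dots,\sigma_{e-1}$.
2. Its examples are presented in a fresh, uniformly random order.
3. After each example, the state is replaced by an arbitrary randomized function of the state, the example and $\sigma_1,\dots,\sigma_{e-1}$.

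The initial state and all of these rules may depend on a random seed that is independent of the corpus. The seed is not charged to the memory.

The state holds all other information that changes during training, such as weights, optimizer moments, counters and minibatch buffers. Computation within an update is unrestricted, so the learner may train on any synthetic text generated from an example. Sampling with replacement is included: the seed selects the sampled examples, which are then shuffled.

A learner *uses $t$ rounds* if its epochs are divided in advance into $t$ consecutive groups, and each design depends only on the seed and on states from earlier groups. Ordinary chunking is a one-round design, however many epochs follow.

### 2.2 A measure of sensitivity to dependencies

Designate $m$ disjoint pairs of addresses, and fix all other sentences. Let the pairs be independent, and let the contents of pair $i$ have the law

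$$
\pi_i(x)\,\pi_i'(y)\,\bigl(1+\beta\phi_i(x,y)\bigr),\qquad -1\le\beta\le1. \tag{1}
$$

Here $\pi_i,\pi_i'$ are arbitrary distributions. The real function $\phi_i$ satisfies $|\phi_i|\le1$ and has mean zero in each argument when the other is fixed. Thus $\beta$ controls the dependency and does not affect the marginals. We write $\Pr_\beta$ for probabilities under (1), and measure sensitivity by the total variation distance between the laws of the trajectory at $\beta$ and at $0$.

A pair is *joined* if some example in some epoch contains both of its sentences. Let $\kappa$ be the number of joined pairs. A learner is *$N$-bounded* if $P\le N$, $E\le N$, every support has size at most $N$, and every design has at most $Nm$ examples.

### 2.3 Sensitivity is governed by the joined pairs

**Theorem 1.** (Proof in appendix A.) *Let $m$ be sufficiently large, and let $N,Q$ be integers with $\log_2m\le N\le Q\le m^{1/100}$. Under (1), every $N$-bounded learner satisfies*

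$$
\mathrm{TV}\bigl(\mathrm{Law}_\beta(\sigma),\mathrm{Law}_0(\sigma)\bigr)\;\le\;\Pr\nolimits_0\!\left[\kappa>\frac mQ\right]+\frac3Q+60N^2|\beta|\sqrt{\frac mQ}.
$$

For illustration, take uniform signs and $\phi_i(x,y)=xy$. A learner that joins $m/Q$ pairs and counts agreements detects the dependency once $|\beta|\sqrt{m/Q}$ is a large constant. Theorem 1 shows that, in the stated range, this threshold is optimal up to a factor $O(N^2)$. In particular, a learner with $N=m^{o(1)}$ that joins no pairs cannot detect $\beta=m^{-1/2+1/300}$, even if it knows the pairing. Once the pairs are joined, one counter suffices.

**Proof sketch.** Call a pair *frozen* if all examples containing one of its sentences fall in first halves of epochs, and all examples containing the other fall in second halves. The probability of a sequence of states then has separation rank one across the frozen pairs. It therefore responds smoothly to a dependency between their sentences.

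Shuffling almost never freezes a pair whose sentences appear many times. We nevertheless freeze each pair artificially with probability $a$. We prove that the resulting expression stays bounded for *complex* $a$, in a disc whose radius does not depend on the number of pairs. This lets us extrapolate to the true process, $a=0$. It follows that, when few pairs are joined, probabilities are close to low-degree polynomials in $\beta$ on an interval much longer than $m^{-1/2}$. Such polynomials cannot change quickly.

## 3 Self-improving example design

### 3.1 A corpus with a chain of keys

Fix $c=1/2000$. Let

$$
V=2^\ell,\qquad 2\le r\le V^{c/2},\qquad \beta=V^{-1/2+2c}.
$$

The keys $s_1,\dots,s_r$ are independent and uniform in $\{\pm1\}^\ell$, and $s_0=(1,\dots,1)$. An address is a tuple

$$
(j,b,v,\text{side})\in[r]\times[\ell]\times\{\pm1\}^\ell\times\{1,2\},
$$

so $n=2r\ell V$. We call $j$ the *level*. The content of a sentence is one token in $\{\pm1\}$.

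The sentences at $(j,b,v,1)$ and $(j,b,v\odot s_{j-1},2)$ are *related*, where $\odot$ is the entrywise product. Given the keys, related pairs are independent, and their tokens have the law

$$
\Pr[x,y]=\tfrac14\,(1+\beta s_{j,b}\,xy). \tag{2}
$$

Thus $s_{j-1}$ determines which sentences of level $j$ belong together. The key $s_j$ determines whether they tend to agree or to disagree.

### 3.2 Iterated kNN-Pretraining

Our model has weights $\theta\in\mathbb R^{r\times\ell}$, initially zero. Put $\hat s_j=\operatorname{sign}(\theta_j)$, with $\operatorname{sign}(0)=1$, and $\hat s_0=s_0$. The model embeds sentences by

$$
(j,b,v,1)\mapsto(j,b,v),\qquad (j,b,v,2)\mapsto(j,b,v\odot\hat s_{j-1}).
$$

At the start of each round, every sentence is concatenated with its nearest other sentence. The model then runs one epoch of SGD, predicting the neighbor's token $y$ from the first token $x$ with the log-loss

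$$
\log\bigl(1+e^{-\theta_{j,b}xy}\bigr).
$$

Any learning rate $0<\eta\le V^{-2}$ may be used, and weights are rounded to multiples of $\eta/V$. The procedure is the same in all rounds.

### 3.3 Every round is necessary

The support of a kNN example depends on the contents of the corpus, so we extend the model of section 2.1. A *retrieval example* is specified by an anchor address, a number $K$, and, for each possible token of the anchor, a ranking of all possible sentences at other addresses. It contains the anchor and the $K$ highest-ranked sentences that occur in the corpus. This includes kNN search in any embedding, with ties broken by address.

Call a learner *admissible* if:

- it has at most $V^c$ bits of state and runs for at most $V^c$ epochs in total;
- each design has at most $V^cn$ examples;
- each example has a prescribed support of size at most $V^c$, or is a retrieval example with $K\le V^c$.

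Every epoch is freshly shuffled, as before. The learner's rules and seed are independent of the keys.

**Theorem 2.** (Proof in appendix B.) *For all sufficiently large $\ell$, the distribution of section 3.1 has the following properties.*

1. *With probability at least $1-1/V$, for every $t\le r$, the procedure of section 3.2 has $\hat s_1=s_1,\dots,\hat s_t=s_t$ after $t$ rounds. It uses $r\ell$ weights of $O(\ell)$ bits each, and is admissible.*
2. *Let $t<r$. For every admissible learner that uses $t$ rounds, the joint law of its trajectory and $(s_{t+1},\dots,s_r)$ is within total variation distance $V^{-c}$ of the product of the two marginal laws.*

In particular, no decoder applied to an admissible $t$-round model predicts a given bit of $s_{t+1}$ with probability above $1/2+V^{-c}$. The small model of section 3.2 recovers the whole key with one more round. The case $t=1$ covers kNN-Pretraining with any frozen retriever chosen independently of the keys.

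Some polynomial restriction on resources is necessary. With $O(n)$ bits, a learner can store all tokens in one epoch and run the loop internally.

## 4 Discussion

Under bounded memory and shuffled training, the number of times that examples are redesigned is a resource in its own right. On our corpus, a model can know exactly which sentences are related, read them for polynomially many epochs, and still learn almost nothing from the relation. To use this knowledge, it must feed it back into the construction of its examples.

The results have three limitations. First, the corpus is synthetic, and the exponent is small and unoptimized, so we obtain no numerical prediction at practical sizes. Second, fresh shuffling is essential to the proof. We do not cover a chosen curriculum, or one order reused in all epochs. Third, examples must be local or obtained by retrieval. We do not cover global content-dependent procedures, such as the corpus-wide tour of Shi et al. (2024), or repeated rewriting of the corpus. Some restriction of this last kind is unavoidable, since an unrestricted preprocessor could compute the keys itself.

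## References

- G. Aggarwal, M. Datar, S. Rajagopalan and M. Ruhl. On the streaming model augmented with a sorting primitive. FOCS, 2004.
- H. Bonab et al. Weaving the web at scale: a data probing study on document relations for long-context and beyond. arXiv:2612.44256, 2026.
- S. Borgeaud et al. Improving language models by retrieving from trillions of tokens. ICML, 2022.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- I. Dinur. Time-space lower bounds for bounded-error computation in the random-query model. SODA, 2024.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.
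- S. Garg, J. Sundaresan and S. Velusamy. XOR-functions and beyond in the random query model. arXiv:2611.04353, 2026.
- K. Guu, K. Lee, Z. Tung, P. Pasupat and M.-W. Chang. REALM: retrieval-augmented language model pre-training. ICML, 2020.
- U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- Y. Levine, N. Wies, D. Jannai, D. Navon, Y. Hoshen and A. Shashua. The inductive bias of in-context learning: rethinking pretraining example design. ICLR, 2022. arXiv:2110.04541.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput., 1993.
- R. Raz and W. Zhan. The random-query model and the memory-bounded coupon collector. ITCS, 2020.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
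- W. Shi et al. In-context pretraining: language modeling beyond document boundaries. ICLR, 2024.
- J. Siciak. Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of $\mathbb C^n$. Ann. Polon. Math., 1969.
- C. Tran, Y. Tang, X. Li and J. Gu. Cross-lingual retrieval for iterative self-supervised training. NeurIPS, 2020.
- H. Witsenhausen. On sequences of pairs of dependent random variables. SIAM J. Appl. Math., 1975.
- Z. Yang et al. Synthetic bootstrapped pretraining. Preprint, 2025.

## A Proof of theorem 1

Steps 1 and 2 factorize the training process and set aside a few exceptional pairs. Step 3 contains the extrapolation argument, for pairs that occupy disjoint sets of examples. Step 4 combines all pairs, and step 5 concludes by the polynomial method (Nisan and Szegedy, 1994). The three lemmas used in step 3 are proved in appendix A.1.

We use the inequalities of Markov and Bernstein (Borwein and Erdélyi, 1995, section 5.1). If a real polynomial $p$ of degree at most $d$ satisfies $|p|\le B$ on $[-\lambda,\lambda]$, then

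$$
|p'(x)|\le\frac{Bd^2}{\lambda}\quad(|x|\le\lambda),\qquad |p'(x)|\le\frac{Bd}{\sqrt{\lambda^2-x^2}}\quad(|x|<\lambda).
$$

By averaging, we may fix the learner's seed. Since $Q\ge\log_2m$, we may assume that $Q$ exceeds any absolute constant. Set

$$
q=Q^9,\qquad R=Q^5,\qquad \chi=Q^6,\qquad W=2^{2Q^{11}}.
$$

Examples in different epochs are regarded as distinct.

### Step 1: Two factorizations of the training process

For each epoch $e$ and index $u\le Nm$, independently draw a uniform *offset* $o_{e,u}\in[q]$ and a uniform *half* $h_{e,u}\in\{\pm1\}$. A *cell* consists of the examples of one epoch with a given half and offset. Present the cells of each epoch in the order

$$
(+,1),\dots,(+,q),(-,1),\dots,(-,q),
$$

and shuffle each cell independently. By symmetry, this gives a uniformly random order. A *slot* is the union of the two cells with the same epoch and offset.

Condition on the offsets $o$. A *transcript* $\tau$ lists the state after every cell. There are at most $2^{2qEP}\le W$ transcripts. Each determines a trajectory, and hence all the designs. For a corpus $X$, let

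$$
f_\tau(X,h)=\Pr[\tau\mid X,h,o].
$$

This is a product of transition probabilities, one for each cell. The factor of a cell depends only on which examples lie in it and on their contents. Grouping the factors in two ways gives the following.

- **(F1)** For fixed $X$, $f_\tau$ is a product over slots of $[0,1]$-valued functions, each depending only on the coordinates of $h$ in its slot.
- **(F2)** For fixed $h$, $f_\tau$ is a product of two $[0,1]$-valued functions. One depends only on sentences in first-half examples, and the other only on sentences in second-half examples.

### Step 2: Exposed pairs

An example *touches* a pair if it contains at least one of its sentences. Given $o$ and $\sigma$, call a pair *exposed* if at least one of the following holds:

- (a) it is joined;
- (b) more than $Q^4$ examples touch it in some epoch;
- (c) two examples in one slot touch it.

Call $\sigma$ *good* for $o$ if at most $3m/Q$ pairs are exposed.

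Let $d_{e,i}$ be the number of examples that touch pair $i$ in epoch $e$. We always have $\sum_{e,i}d_{e,i}\le N^3m$, so at most $m/Q$ pairs satisfy (b). The offsets of an epoch are independent of its design. Hence the expected number of pairs that satisfy (c) but not (b) is at most

$$
\mathbb E\sum_{e,i}\mathbf 1[d_{e,i}\le Q^4]\,\frac{d_{e,i}^2}{q}\le\frac{Q^4N^3m}{Q^9}\le\frac m{Q^2}.
$$

That number exceeds $m/Q$ with probability at most $1/Q$. Therefore

$$
\Pr\nolimits_0[\sigma\text{ is not good for }o]\le\Pr\nolimits_0[\kappa>m/Q]+1/Q. \tag{3}
$$

In steps 3 and 4, we fix $o$ and one good value of $\sigma$, and study the probability of that value. The designs and the exposed pairs are then fixed. We do not condition the distribution of the corpus on $\sigma$.

Let $T_i$ be the set of examples that touch an unexposed pair $i$. Then $|T_i|\le R$, the members of $T_i$ lie in distinct slots, and each contains exactly one sentence of the pair. Each $T_i$ meets at most $R(N-1)<\chi$ other such sets. Greedy coloring thus divides the unexposed pairs into $\chi$ *classes*, within each of which the sets $T_i$ are disjoint.

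### Step 3: Polynomial approximation for one class

Fix a class $J$ and the contents of all sentences outside it. Let $g(\beta)$ be the probability of $\sigma$ when the pairs in $J$ follow (1). Put $\lambda=2^{-21}R^{-2}$.

**Claim.** *For every $k\ge3$, the function $g$ is within $W2^{-k}$, uniformly on $[-\lambda,\lambda]$, of a real polynomial of degree less than $k$.*

*Proof.* For $i\in J$, define $\epsilon^i\in\{\pm1\}^{T_i}$ to be $+1$ on the examples containing the first sentence of the pair, and $-1$ on those containing the second. Let $\mathsf U_i$ be the uniform measure on $\{\pm1\}^{T_i}$. Let the *frozen* measure $\mathsf F_i$ be the law of $\zeta\epsilon^i$ for a uniform sign $\zeta$.

For complex $a,w,\beta$, give the contents of pair $i$ and the halves of $T_i$ the complex measure

$$
\pi_i(x)\pi_i'(y)\Bigl[\bigl(1-a+w\phi_i(x,y)\bigr)\mathsf U_i+\bigl(a+(\beta-w)\phi_i(x,y)\bigr)\mathsf F_i\Bigr]. \tag{4}
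$$

Take the product of these measures over $J$, and keep all other halves uniform. Let $\Theta(a,w,\beta)$ be the integral of $\sum_\tau f_\tau$, where the sum is over transcripts with trajectory $\sigma$. This is a polynomial with real coefficients, and

$$
g(\beta)=\Theta(0,\beta,\beta).
$$

Put $\delta=R^{-2}/8$ and $\xi=\delta/512$, so that $\lambda=\xi/512$. We bound $\Theta$ in two regions.

**Region I:** $\beta$ is real, $a,w$ are complex, and all three have modulus at most $\delta$. The bracket in (4) equals

$$
(1+\beta\phi_i)\bigl[(1-\delta_i)\mathsf U_i+\delta_i\mathsf F_i\bigr],\qquad \delta_i=\frac{a+(\beta-w)\phi_i}{1+\beta\phi_i}.
$$

Here $|\delta_i|\le6\delta\le R^{-2}$. For fixed contents, (F1) and lemma 1 bound the integral of each $f_\tau$ over $h$ by $1$ in modulus. The contents are averaged under a probability measure. Hence $|\Theta|\le W$.

**Region II:** $a\in[\xi,2\xi]$ and $w\in[-\xi/2,\xi/2]$ are real, and $\beta$ is complex with $|\beta|\le\xi/2$. The bracket equals

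$$
(1-a)\Bigl(1+\frac{w}{1-a}\phi_i\Bigr)\mathsf U_i+a\,(1+\gamma\phi_i)\,\mathsf F_i,\qquad\gamma=\frac{\beta-w}a.
$$

Here $|\gamma|\le1$. Read this as freezing each pair with probability $a$. Fix the set of frozen pairs, their signs $\zeta$, the contents of the other pairs, and all remaining halves. These are all drawn from probability measures. Of each frozen pair, one sentence occurs only in first halves and the other only in second halves. By (F2) and lemma 2, the remaining integral of each $f_\tau$ has modulus at most $1$. Again $|\Theta|\le W$.

We combine the two bounds by interpolation, as in the theory of separately analytic functions (Siciak, 1969). Take $k$ equally spaced nodes $a_l$ spanning $[\xi,2\xi]$, and $k$ equally spaced nodes $w_{l'}$ spanning $[-\xi/2,\xi/2]$. Denote their Lagrange basis polynomials by $A_l$ and $B_{l'}$, and define the polynomial

$$
\tilde g(\beta)=\sum_{l,l'}A_l(0)\,B_{l'}(\beta)\,\Theta(a_l,w_{l'},\beta).
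$$

By lemma 3, every complex $\beta$ with $|\beta|\le\xi/2$ satisfies

$$
\sum_{l,l'}|A_l(0)B_{l'}(\beta)|\le(4e)^{k-1}(2e)^{k-1}\le60^k. \tag{5}
$$

Fix a real $\beta$ with $|\beta|\le\xi/2$. By region I and Cauchy's estimate, the coefficient of $a^iw^j$ in $\Theta(\cdot,\cdot,\beta)$ has modulus at most $W\delta^{-i-j}$. Discarding the terms with $\max(i,j)\ge k$ therefore changes $\Theta$ by at most $3W\,256^{-k}$ on $|a|,|w|\le\delta/256$. This set contains all the nodes and the point $(0,\beta)$. Interpolation is exact for the retained terms, so

$$
|g(\beta)-\tilde g(\beta)|\le(1+60^k)\,3W\,256^{-k}\le6W4^{-k}.
$$

By region II and (5), $|\tilde g|\le60^kW$ on the complex disc of radius $\xi/2=256\lambda$. Its Taylor polynomial of degree $k-1$ thus approximates it on $[-\lambda,\lambda]$ to within $2\cdot60^kW\,256^{-k}\le2W4^{-k}$. The total error is at most $8W4^{-k}\le W2^{-k}$. ∎

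### Step 4: Polynomial approximation for one trajectory

Set

$$
k=3Q^{11},\qquad k_0=3N^2,\qquad \rho=\tfrac14\sqrt{Q/m}.
$$

Fix the contents $\omega$ of the exposed pairs. Let $p_\omega(\beta_1,\dots,\beta_\chi)$ be the probability of $\sigma$ when class $j$ has parameter $\beta_j\in[-\lambda,\lambda]$. In each variable separately, $p_\omega$ is an average of functions covered by the claim. It is therefore within $W2^{-k}=2^{-Q^{11}}$ of a polynomial of degree less than $k$ in that variable.

Choose $k$ points of $[-\lambda,\lambda]$ that maximize the absolute value of the Vandermonde determinant. By maximality, their Lagrange basis polynomials are bounded by $1$ on the interval. The operator $I_j$ that interpolates at these points in the variable $\beta_j$ thus has norm at most $k$ in the supremum norm. It follows that $\|p_\omega-I_jp_\omega\|_\infty\le(k+1)2^{-Q^{11}}$. Telescoping gives

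$$
\|p_\omega-I_1\cdots I_\chi\, p_\omega\|_\infty\le\chi k^{\chi-1}(k+1)2^{-Q^{11}}\le2^{-k_0},
$$

since $\chi\log k=O(Q^6\log Q)$ and $k_0\le3Q^2$.

Now set all the $\beta_j$ equal to $\beta$, and write $p_\omega(\beta)$ for the result. The interpolant becomes a polynomial of degree at most $d=\chi k=3Q^{17}$, bounded by $2$ on $[-\lambda,\lambda]$. By repeated use of Markov's polynomial inequality, its $j$th Taylor coefficient at zero has modulus at most $2(d^2/\lambda)^j$.

We have $d^2/\lambda=O(Q^{44})$, and $\rho\le Q^{-49}$ because $m\ge Q^{100}$. Hence $\rho d^2/\lambda\le1/2$. Truncating the interpolant yields a polynomial $\tilde p_\omega$ of degree less than $k_0$ with

$$
|p_\omega(\beta)-\tilde p_\omega(\beta)|\le5\cdot2^{-k_0}\qquad(|\beta|\le\rho). \tag{6}
$$

It remains to average over the exposed pairs. Their density with respect to the law at $\beta=0$ is

$$
\prod_{i\text{ exposed}}(1+\beta\phi_i)=\sum_j\beta^j\Phi_j(\omega),
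$$

where $\Phi_j$ is the $j$th elementary symmetric polynomial in the $\phi_i$. Under $\Pr_0$, the $\phi_i$ are independent, centered and bounded by $1$. Their products over distinct index sets are orthogonal, so $\mathbb E_0|\Phi_j|\le(3m/Q)^{j/2}$. In particular, $\rho^j\,\mathbb E_0|\Phi_j|\le2^{-j}$. Together with (6) and $0\le p_\omega\le1$, this gives

$$
\Bigl|\Pr\nolimits_\beta[\sigma\mid o]-\sum_{j<k_0}\beta^j\,\mathbb E_0\bigl[\Phi_j(\omega)\,\tilde p_\omega(\beta)\bigr]\Bigr|\le12\cdot2^{-k_0}\qquad(|\beta|\le\rho). \tag{7}
$$

The approximating polynomial has degree less than $2k_0$.

### Step 5: Summing over trajectories

For a set $\mathcal A$ of trajectories, let

$$
G_o(\beta)=\Pr\nolimits_\beta[\sigma\in\mathcal A\text{ and }\sigma\text{ is good for }o\mid o].
$$

There are at most $2^{N^2}$ trajectories. Summing (7) shows that on $[-\rho,\rho]$, the function $G_o$ is within $12\cdot2^{-2N^2}\le1/Q$ of a polynomial of degree less than $2k_0$. Since $G_o$ is a probability, this polynomial is bounded by $2$ there. By Bernstein's inequality, its derivative has modulus at most $5k_0/\rho$ on $[-\rho/2,\rho/2]$. Thus

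$$
|G_o(\beta)-G_o(0)|\le\frac2Q+\frac{5k_0|\beta|}\rho=\frac2Q+60N^2|\beta|\sqrt{\frac mQ}.
$$

For $|\beta|>\rho/2$ the right side exceeds $1$, so the bound holds for all $\beta\in[-1,1]$. Finally,

$$
\Pr\nolimits_0[\sigma\in\mathcal A]-\Pr\nolimits_\beta[\sigma\in\mathcal A]\le\Pr\nolimits_0[\sigma\text{ is not good for }o]+\mathbb E_o\bigl[G_o(0)-G_o(\beta)\bigr].
$$

Applying (3) and maximizing over $\mathcal A$ proves the theorem. ∎

### A.1 Lemmas for the extrapolation

**Lemma 1 (freezing).** *Let the coordinates of a sign vector $h$ be partitioned into slots. Let $f=\prod_\nu f_\nu$, where $|f_\nu|\le1$ and $f_\nu$ depends only on slot $\nu$. Let $T_i$ be disjoint sets of at most $R$ coordinates, each with at most one coordinate in any slot. Let $\mathsf U_i$ be uniform on $\{\pm1\}^{T_i}$, and let $\mathsf F_i$ be the law of $\zeta\epsilon^i$, for a fixed sign vector $\epsilon^i$ and a uniform sign $\zeta$. Let all other coordinates be uniform. Then, for all complex $\delta_i$ with $|\delta_i|\le R^{-2}$,*

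$$
\Bigl|\int f\;d\bigotimes_i\bigl[(1-\delta_i)\mathsf U_i+\delta_i\mathsf F_i\bigr]\Bigr|\le1 .
$$

*Proof.* If $|T_i|\le1$, then $\mathsf F_i=\mathsf U_i$, so we may discard $i$. We may also integrate out the coordinates outside the sets $T_i$, which preserves the assumptions on $f$.

Number the slots, and order each $T_i$ accordingly. Let $\mathsf D$ be the signed measure on one coordinate that gives mass $h/2$ to the value $h$. The point mass at a sign $z$ is the uniform measure plus $z\mathsf D$.

For $u<u'$ in $T_i$ and a sign $\zeta$, let $\mathsf D_i(u,u',\zeta)$ be the product measure whose factors are:

- $\mathsf D$ at $u$ and at $u'$;
- uniform at all other coordinates before $u'$;
- the point mass at $\zeta\epsilon^i_v$ at each coordinate $v$ after $u'$.

Expand the point mass at $\zeta\epsilon^i$ coordinate by coordinate. The terms with exactly one factor $\mathsf D$ vanish on averaging over $\zeta$. Group the terms with at least two such factors by the positions of the first two. This gives

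$$
\mathsf F_i-\mathsf U_i=\sum_{u<u'}\epsilon^i_u\epsilon^i_{u'}\;\mathbb E_\zeta\,\mathsf D_i(u,u',\zeta).
$$

The sum has at most $R^2$ terms. Hence $(1-\delta_i)\mathsf U_i+\delta_i\mathsf F_i$ is an average of measures $\mathsf U_i+z\,\mathsf D_i(u,u',\zeta)$ with complex $|z|\le1$. It therefore suffices to fix one choice $\mathsf D_i=\mathsf D_i(u_i,u_i',\zeta_i)$ for each $i$, and to prove

$$
\sum_I\Bigl|\int f\;d\Bigl(\bigotimes_{i\in I}\mathsf D_i\otimes\bigotimes_{i\notin I}\mathsf U_i\Bigr)\Bigr|\le1, \tag{8}
$$

where $I$ ranges over all sets of indices. We do so by a sequential variant of the Cauchy–Schwarz case of Finner's inequality (Finner, 1992).

Say that $i$ *opens* at the slot of $u_i$ and *closes* at the slot of $u_i'$, which is strictly later. Each summand of (8) factors over the slots as $\prod_\nu\psi_\nu$, with $\psi_\nu\ge0$. The factor $\psi_\nu$ depends on $I$ only through three subsets:

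- $Z$, the members that close before $\nu$;
- $C$, the members that close at $\nu$;
- $O$, the members that open at $\nu$.

Fix $Z$. This fixes some arguments of $f_\nu$. The numbers $\psi_\nu(Z,C,O)$ are then the moduli of distinct Fourier coefficients of the restricted function. By Parseval's identity,

$$
\sum_{C,O}\psi_\nu(Z,C,O)^2\le1. \tag{9}
$$

Let $\Psi_\nu=\psi_1\cdots\psi_\nu$. It depends only on the members of $I$ that open at or before $\nu$. Define

$$
M_\nu=\sum_{Z'}\Bigl(\sum_{Y'}\Psi_\nu(Z'\cup Y')^2\Bigr)^{1/2}.
$$

Here $Z'$ ranges over sets of indices that close at or before $\nu$. The set $Y'$ ranges over sets of indices that open at or before $\nu$ and close after it. Then $M_0=1$, and the last $M_\nu$ is the left side of (8).

Write $Z'=Z\cup C$ and $Y'=Y\cup O$, where the members of $Y$ open before $\nu$ and close after it. Cauchy–Schwarz over $C$, followed by (9), gives

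$$
\begin{aligned}
M_\nu&=\sum_{Z,C}\Bigl(\sum_Y\Psi_{\nu-1}(Z\cup C\cup Y)^2\Bigr)^{1/2}\Bigl(\sum_O\psi_\nu(Z,C,O)^2\Bigr)^{1/2}\\
&\le\sum_Z\Bigl(\sum_{C,Y}\Psi_{\nu-1}(Z\cup C\cup Y)^2\Bigr)^{1/2}=M_{\nu-1}.
\end{aligned}
$$

This proves (8). ∎

The next lemma is the standard tensorization argument for maximal correlation (Witsenhausen, 1975), with a complex parameter.

**Lemma 2.** *Choose one sentence from each of several pairs. Let $\alpha$ be a function of the chosen sentences and $\alpha'$ a function of their partners, with $|\alpha|,|\alpha'|\le1$. For every complex $\gamma$ with $|\gamma|\le1$,*

$$
\Bigl|\mathbb E_0\Bigl[\alpha\,\alpha'\prod_i(1+\gamma\phi_i)\Bigr]\Bigr|\le1 .
$$

*Proof.* The operator $L^2(\pi_i')\to L^2(\pi_i)$ with kernel $1+\gamma\phi_i$ preserves constants. It maps centered functions to centered functions, with norm at most $|\gamma|$. It is therefore a contraction, and so is its transpose. The expectation is the bilinear form of a tensor product of such contractions, evaluated at two functions of norm at most $1$. ∎

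**Lemma 3.** *Let $A_0,\dots,A_{k-1}$ be the Lagrange basis for $k\ge2$ equally spaced nodes spanning an interval of length $\xi$. If $z\in\mathbb C$ is within distance $\mu\xi$ of every node, then $\sum_l|A_l(z)|\le(2e\mu)^{k-1}$.*

*Proof.* The product formula gives

$$
|A_l(z)|\le\frac{(\mu(k-1))^{k-1}}{l!\,(k-1-l)!}.
$$

Sum over $l$ by the binomial theorem, and use $(k-1)!\ge((k-1)/e)^{k-1}$. ∎

## B Proof of theorem 2

### B.1 Iterated kNN-Pretraining gains a key in every round

Condition on the keys. For a block $(j,b)$, denote the tokens on its two sides by $x_v$ and $y_v$, and put

$$
C_{j,b}(s)=\sum_vx_v\,y_{v\odot s}.
$$

If $s=s_{j-1}$, this is a sum of $V$ independent signs, with total mean $\beta Vs_{j,b}$. If $s\ne s_{j-1}$, group the term $v$ with the term $v\odot s\odot s_{j-1}$. Distinct groups involve disjoint related pairs. This expresses $C_{j,b}(s)$ as a sum of $V/2$ independent centered variables in $[-2,2]$.

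Let $D=4\sqrt{V\ln V}$. In both cases, Hoeffding's inequality bounds the probability of a deviation larger than $D$ from the mean by $2V^{-4}$. With probability at least $1-1/V$, no such deviation occurs for any $j,b,s$. Assume this from now on.

Every sentence has exactly one other sentence with the same embedding. In a round that starts with the estimates $\hat s$, block $(j,b)$ therefore supplies $2V$ examples, whose products $xy$ sum to $2C_{j,b}(\hat s_{j-1})$. Before rounding, an SGD step is

$$
\theta_{j,b}\leftarrow\theta_{j,b}+\frac\eta2\bigl(xy-\tanh(\theta_{j,b}/2)\bigr).
$$

Each weight receives at most $2Vr$ updates. Each has size at most $2\eta$ including rounding, so $|\theta_{j,b}|\le4Vr\eta\le4r/V$ throughout. As a multiple of $\eta/V$, a weight thus takes $O(\ell)$ bits. Since $r\le V^{c/2}$, the learner is admissible.

The $\tanh$ term contributes at most $\eta r/V$ per update, and rounding at most $\eta/V$. Over the whole run, they contribute at most $4r^2\eta$ to any weight.

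Suppose that $\hat s_j=s_j$ for all $j<t$ at the start of round $t$. This holds for $t=1$. Let $j\le t$. Apart from the error just bounded, round $t$ adds at least $\beta V-D$ to $s_{j,b}\theta_{j,b}/\eta$, and each earlier round added at least $-D$. After round $t$, therefore,

$$
\frac{s_{j,b}\,\theta_{j,b}}\eta\ge V^{1/2+2c}-rD-4r^2>0 .
$$

Part 1 follows by induction. ∎

### B.2 No admissible learner gains more

Fix an admissible $t$-round learner. The bounds below are uniform in its seed, so we fix the seed as well. We first replace retrieval by prescribed supports, and then apply theorem 1 to one level at a time.

#### Step 1: Retrieval is local with high probability

Let $L=100\lceil V^{2c}\rceil$, and consider the first $L$ entries of a fixed ranking. Given the keys, each related pair accounts for at most four entries, so we can select $L/4$ entries from distinct related pairs. These occur in the corpus independently, each with probability $1/2$. Since $L\ge16K$, Hoeffding's inequality shows that fewer than $K$ of them occur with probability at most $e^{-L/32}$.

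Over all trajectories, epochs, example indices and anchor tokens, the learner can use at most $2^{EP}\cdot E\cdot V^cn\cdot2$ rankings. Since $EP\le V^{2c}$, a union bound shows that, except with probability $1/V$, every possible retrieval is completed within the first $L$ entries of its ranking.

Replace each retrieval example by the support consisting of its anchor and the addresses among the first $L$ entries of its two rankings. The modified learner performs the retrieval inside this support, and skips the update if the retrieval cannot be completed. The two learners can be coupled to have the same trajectory, except with probability $1/V$.

Put

$$
m=\ell V,\qquad N=300\lceil V^{2c}\rceil,\qquad Q=\lfloor V^{1/100}\rfloor .
$$

Each level consists of $m$ related pairs. The modified learner uses $t$ rounds. It is $N$-bounded, because $2L+1\le N$ and $V^cn=2rV^cm\le Nm$. For large $\ell$, we also have $\log_2m\le N\le Q\le m^{1/100}$.

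#### Step 2: Adding one level at a time

For $0\le j\le r$, let $H_j$ be the following distribution of keys and corpus. The keys are uniform, levels $1,\dots,j$ follow (2), and all tokens at higher levels are independent and uniform. The true distribution is $H_r$. Under $H_j$, the corpus is independent of $(s_{j+1},\dots,s_r)$.

Let $\sigma^{(j)}$ be the part of the modified learner's trajectory produced in its first $\min(j,t)$ rounds. For $0\le j<r$, let $\Delta_j$ be the total variation distance between the laws of

$$
(s_1,\dots,s_r,\sigma^{(j)})
$$

under $H_j$ and under $H_{j+1}$. Clearly $\Delta_0=0$.

Let $j\ge1$. Condition on the keys and on all levels other than $j+1$, which have the same law under $H_j$ and $H_{j+1}$. Level $j+1$ then has the form (1), with $\phi_i(x,y)=s_{j+1,b}\,xy$ and with parameter $0$ or $\beta$, respectively. Let $\kappa_j$ be the number of its related pairs that are joined in the first $\min(j,t)$ rounds. Applying theorem 1 and averaging gives

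$$
\Delta_j\le\Pr\nolimits_{H_j}[\kappa_j>m/Q]+\frac3Q+60N^2\beta\sqrt{m/Q}. \tag{10}
$$

The designs of a round depend only on earlier rounds. Hence $\kappa_j$ is a function of $s_j$ and $\sigma^{(j-1)}$, and so

$$
\Pr\nolimits_{H_j}[\kappa_j>m/Q]\le\Pr\nolimits_{H_{j-1}}[\kappa_j>m/Q]+\Delta_{j-1}. \tag{11}
$$

Under $H_{j-1}$, the key $s_j$ is independent of all the designs. At most $N^4m$ pairs of addresses ever share an example. Each is a related pair of level $j+1$ for at most one of the $V$ values of $s_j$. Thus $\mathbb E_{H_{j-1}}\kappa_j\le N^4m/V$, and the probability on the right side of (11) is at most $N^4Q/V$.

Combining (10) and (11) gives $\Delta_j\le\Delta_{j-1}+\varepsilon$, where

$$
\varepsilon=\frac{N^4Q}V+\frac3Q+60N^2\beta\sqrt{\frac{\ell V}Q}=O\bigl(\sqrt\ell\;V^{-4c}\bigr).
$$

The last estimate uses $N=O(V^{2c})$, $\beta\sqrt V=V^{2c}$ and $Q=\Theta(V^{20c})$. Hence $\Delta_j\le j\varepsilon$.

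#### Step 3: Independence of the later keys

For $j\ge t$, the variable $\sigma^{(j)}$ is the entire trajectory. The joint laws of the keys and the trajectory under $H_t$ and under $H_r$ are therefore at distance at most

$$
\sum_{j=t}^{r-1}\Delta_j\le r^2\varepsilon .
$$

Under $H_t$, the trajectory is independent of $(s_{t+1},\dots,s_r)$. Undoing step 1, the joint law of these keys and the original learner's trajectory is within $r^2\varepsilon+1/V$ of a product law with the same key marginal. Its distance from the product of its own marginals is thus at most

$$
2\bigl(r^2\varepsilon+1/V\bigr)=O\bigl(\sqrt\ell\;V^{-3c}\bigr),
$$

which is at most $V^{-c}$ for large $\ell$. This proves part 2. ∎
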